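# Double Exploration for Iterated Outlier Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sigma rule calls a bandit arm an outlier if its mean lies more than $k$ standard deviations above the average of all the means. Removing the outliers lowers this threshold and can expose new ones. We ask how many samples are needed to identify the arms that remain when the rule is repeated until it removes nothing. Let $H$ be the usual complexity of comparing every arm with the final threshold, and let $\gamma_p$ be the margin of the $p$-th pass. For instances whose means have bounded density, we show that the sample complexity is $(H+\sum_p\gamma_p^{-2})\log(1/\delta)$ up to logarithmic factors, with a lower bound that holds instance by instance. On arbitrary instances with $n$ arms and smallest margin $\gamma$, the same algorithm uses $\tilde O((H+\min\{n\gamma^{-2},\gamma^{-3}\})\log(1/\delta))$ samples, which is tight in the worst case. The cost of exploring the threshold therefore stays bounded as $n$ grows, but it is cubic in $1/\gamma$. Two passes already force the cubic rate.

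## Introduction

In fixed-confidence pure exploration, a learner samples the arms of a multi-armed bandit until it can answer a question about their means with error probability at most $\delta$. Zhuang, Wang, and Wang (2017) asked which arms lie above $\mu+k\sigma$, where $\mu$ and $\sigma$ are the average and the standard deviation of the means. The learner must then explore both the arms and the threshold. Zhang et al. (2020) balanced these two tasks in their algorithm ADE. Up to logarithms, the part of their bound that pays for the threshold is independent of the number of arms and quadratic in the inverse gap. For fixed $k$ and $\sigma$, it is dominated by the cost of the arms.

Their application is the exclusion of crowd workers with unusually high error rates. One round of exclusion need not leave a crowd without outliers, because the worst workers inflate $\sigma$ and hide the next worst. The usual remedy, known as *sigma clipping*, is to recompute the threshold on the survivors and repeat. This paper studies the sample complexity of finding the final survivors.

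Repetition creates two difficulties. First, the learner cannot afford to carry out the passes. An arm may be extremely close to an intermediate threshold, although it does not matter in which pass that arm leaves. Second, the learner cannot ignore the passes. If the process nearly stalls far above the final threshold, the learner must prove that it does not stall there. This requires the threshold of a population whose membership is itself uncertain.

We handle both difficulties with a growth bound. As long as clipping does not stall, the number of arms below a cut is dominated by a slowly growing function of the cut. This controls the variance of a multilevel estimator without any assumption on the means. The resulting algorithm lowers a cut toward the final threshold, and classifies every arm only at the end. We complement it with an instance-wise lower bound and two families of hard instances.

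## Related Work

Thresholding bandits with a known threshold were studied by Locatelli, Gutzeit, and Carpentier (2016). After the work on the $k$-sigma rule, Zhu, Katariya, and Nowak (2020) addressed its sensitivity to extreme arms by using the median and the median absolute deviation. Ban and He (2020) studied outlier arms and outlier groups defined through proximity. Wang et al. (2022) estimated means trimmed at prescribed quantiles. None of these works iterates the $k$-sigma rule. Repeated deletion of outliers is classical in statistics (Rosner 1983; Johansen and Nielsen 2013), where the data are given in advance. We know of no treatment with bandit feedback.

The closest algorithm is AMT (Zhang, Zou, and Tse 2019), which computes the Benjamini–Hochberg threshold from Monte Carlo samples. We borrow two ideas from it: approaching the final threshold from above, and measuring each arm against the threshold of its own rank. In that problem the threshold of each rank is known, whereas ours must be learned. AMT also refines every arm that is unresolved at the current cut, and our bounds depend on not doing so.

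Our estimator follows the adaptive multilevel method of Giles and Haji-Ali (2019), with randomized telescoping as in Rhee and Glynn (2015). Giles and Haji-Ali assume a bounded density near the discontinuity, and our growth bound replaces that assumption. The lower bounds use the change of measure of Kaufmann, Cappé, and Garivier (2016). The cost of searching for a few arms among many similar ones, which drives our two-pass example, is familiar from Katz-Samuels and Jamieson (2020).

## Problem Formulation

There are $n$ arms with independent rewards in $[0,1]$. For the analysis we index them so that their means satisfy $y_1\le\dots\le y_n$; the learner does not know this order. Fix $k\ge2$ and put $\kappa=k^2/(1+k^2)\ge4/5$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$.

For a set $S$ of arms, let $\mu(S)$ be the average of their means, let $\sigma(S)^2=|S|^{-1}\sum_{i\in S}(y_i-\mu(S))^2$, and define
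$$\theta(S)=\mu(S)+k\sigma(S).$$
An arm $i\in S$ is an *outlier of $S$* if $y_i>\theta(S)$. The inequality is strict so that a set of equal arms has no outliers. For $S=[j]$ we write $\mu_j,\sigma_j,\theta_j$.

Start from $S_1=[n]$. Pass $p$ computes $\tau_p=\theta(S_p)$ and removes the outliers of $S_p$, leaving $S_{p+1}$. Each $S_p$ is a prefix $[n_p]$. After some number $P$ of passes no outlier remains. The surviving set $[m]$ is the *core*, and $\theta^*=\theta_m=\tau_{P+1}$ is the final threshold.

Let $\delta\le1/8$. An algorithm is *$\delta$-correct* if, on every instance, it stops with a set other than the core with probability at most $\delta$.

Let $\Delta_i=|y_i-\theta^*|$ and $g_j=y_j-\theta_j$. The *margin* $\gamma_p$ of pass $p$ is the smallest $g_j$ among the arms it removes, attained at an arm $j_p$. Define
$$H=\sum_{i=1}^n\Delta_i^{-2},\qquad G=\sum_{p=1}^P\gamma_p^{-2},\qquad \gamma=\min_p\gamma_p,$$
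with $\gamma=\infty$ if $P=0$. The next lemma shows that clipping stops at the first nonpositive $g_j$ from the top. Thus $\gamma_p$ measures how close pass $p$ comes to stalling.

**Lemma 1.** *The core size $m$ is the largest $j$ with $g_j\le0$. Moreover, $y_m\le\theta^*<y_j$ for all $j>m$, and $\theta_m\le\dots\le\theta_n$. If pass $p$ removes arm $j$, then, with $\tau_0=1$,*
$$\tau_{p+1}\le\theta_j\le\tau_p<y_j\le\tau_{p-1}.$$
*Hence the intervals $[\theta_{j_p},y_{j_p})$ with $p$ of the same parity are disjoint, and $G\le\min\{n,2/\gamma\}\gamma^{-2}$.*

The *crowding* of pass $p$ is the density of non-core arms near its threshold, measured in units of the standard deviation:
$$M_p=\max\left\{1,\ \sup_{h\ge\gamma_p}\frac{\#\{i>m:|y_i-\tau_p|\le h\}}{1+n_ph/\sigma_{n_p}}\right\}.$$

## Algorithms and Results

We first describe the algorithm, then analyze its test for the threshold, and then state the guarantees. Proofs not given here are in the appendix.

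### The Algorithm

Descending Double Exploration (DDE) maintains a cut $t>\theta^*$ and a step size $\epsilon$. For a given cut, let
$$f_0(x)=\mathbf 1\{x\le t\},\quad f_1(x)=(t-x)_+,\quad f_2(x)=(t-x)_+^2,\qquad A_e(t)=\sum_i f_e(y_i).$$
Write $N(t)=A_0(t)$ and define
$$g(t)=t-\theta_{N(t)},\qquad r(t)=t-\mu_{N(t)}=\frac{A_1(t)}{N(t)},\qquad J(t)=\frac{A_1(t)^2}{\kappa A_2(t)}.$$
If $g(t)>\epsilon$, then $t-\epsilon>\theta_{N(t)}\ge\theta^*$, so the cut can safely be lowered by $\epsilon$. Lemma 2 will show that $g/r\asymp(J-N)/J$. The algorithm therefore estimates $J-N$.

Arms are accessed through nested confidence intervals, starting from $I_i(0)=[0,1]$. A *query* of arm $i$ at level $\ell\ge1$ averages its first $\lceil2\cdot4^\ell\log(80n\ell^2)\rceil$ rewards. It then intersects $I_i(\ell-1)$ with the closed interval of radius $2^{-\ell-1}$ around that average, which gives $I_i(\ell)$. A run halts without output if an intersection is empty. Rewards are stored, so a repeated query is free.

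Let $x_i(\ell)$ be the left endpoint of $I_i(\ell)$, and let $B_e(\ell)=\sum_if_e(x_i(\ell))$. There are two sampling strategies.

- **Sequential Sample for the Scale.** For $\ell=0,1,\dots$, compute $B_e(\ell)$ for $e=0,1,2$. This requires querying only the arms with $x_i(\ell-1)\le t$. Stop at the first level $\ell_0$ with $B_1(\ell_0)\ge2^{1-\ell_0}B_0(\ell_0)$. Put $h_0=2^{-\ell_0}$, $N_0=B_0(\ell_0)$ and $\eta=\epsilon/h_0$.

- **Random Sample for the Threshold.** Let $\epsilon=2^{-L}$. For $\ell_0<\ell\le L$ and $h=2^{-\ell}$, set
$$q_i(\ell)=\min\left\{1,\frac{L^2hw}{N_0\epsilon^2}\right\},\qquad w=\begin{cases}h_0&\text{if }t\in I_i(\ell-1),\\ h&\text{if }I_i(\ell-1)\text{ lies below }t,\\ 0&\text{if }I_i(\ell-1)\text{ lies above }t.\end{cases}$$
One *trial* draws independent uniform variables $U_i\in[0,1]$ and queries arm $i$ at level $\ell$ if $U_i<q_i(\ell)$. By nesting, $q_i(\ell)$ is nonincreasing in $\ell$, so this can be done one level at a time. The trial computes
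$$\hat A_e=B_e(\ell_0)+\sum_{\ell=\ell_0+1}^L\ \sum_{i:\,U_i<q_i(\ell)}\frac{f_e(x_i(\ell))-f_e(x_i(\ell-1))}{q_i(\ell)},\qquad \hat Z=\frac{\hat A_1^2}{\kappa\hat A_2}-\hat A_0 .$$
It votes *descend* if $\hat A_2>0$ and $\hat Z>K\eta N_0$, and *stay* otherwise.

The constants $K,K'\ge2$ are fixed in Lemma 4.

**Algorithm 1: One run of DDE**

Set $t=1+k$ and $\epsilon=1$. For steps $s=1,2,\dots$:

1. Perform the sequential sample.
2. If $\eta>1/K$, the verdict is *stay*. Otherwise perform $\lceil8\log(40s^2)\rceil$ trials. The verdict is *descend* if more than half of them vote for it, and *stay* if not.
3. On *descend*, set $t\leftarrow t-\epsilon$ and then $\epsilon\leftarrow\min\{1,2\epsilon\}$.
4. On *stay*, try to classify the arms. Starting from $\ell_i=0$, raise each $\ell_i$ until $I_i(\ell_i)$ misses $[t-K'\epsilon,t+K'\epsilon]$. Give up if $\sum_i4^{\ell_i}$ would exceed $\epsilon^{-2}$. If the attempt succeeds, return the arms whose intervals lie below $t$. Otherwise set $\epsilon\leftarrow\epsilon/2$.

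DDE interleaves $\lceil6\log(1/\delta)\rceil$ independent runs, one pull at a time. It stops when more than half of them have returned the same set, and outputs that set.

**Remark.** The budget in item 4 balances the two explorations. The learner cannot tell whether it has reached $\theta^*$ or a near stall, so it spends only as much on the arms as on the threshold. The only inputs are $n$, $k$ and $\delta$.

### Construction of the Test for the Threshold

We begin with deterministic facts about cuts above the final threshold. Part (b), together with $N\le J$, is the growth bound.

**Lemma 2.** *Let $t>\theta^*$ and $h\ge0$.*

*(a) We have $0<g(t)\le r(t)$, $N(t)\le J(t)\le\frac54N(t)$, and*
$$\frac{g(t)}{(1+k^2)r(t)}\le1-\frac{N(t)}{J(t)}\le\frac{2g(t)}{(1+k^2)r(t)}.$$

*(b) We have $J(t)\le J(t+h)\le J(t)(1+h/r(t))$.*

*(c) We have $\frac45r(t)\le r(t+h)\le r(t)+h$. Also $r(t)\ge\frac35(t-\theta^*)$ and $r(t)\ge\frac45(\theta^*-\mu_m)$.*

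*(d) For $j>m$, we have $\kappa j\le N(\theta_j)\le j$ and $\theta_j-\theta^*\lesssim\sigma_j$. If $\theta_j>\theta^*$, then $r(\theta_j)\asymp\sigma_j$.*

Regard the rewards of a run as drawn in advance, and let $\mathcal A$ be the event that $y_i\in I_i(\ell)$ for all $i$ and $\ell$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le\sum_\ell1/(40\ell^2)<0.05$. In the next two lemmas we fix rewards in $\mathcal A$ and a cut $t\in(\theta^*,1+k]$, so only the $U_i$ are random. We omit the argument $t$ from $N$, $J$, $r$ and $A_e$.

**Lemma 3.** *The sequential sample stops with $\min\{1,r/8\}\le h_0\le r$ and $N\le N_0\le\frac52N$. In particular, $h_0\asymp r$.*

Call *descend* sound if $g(t)>\epsilon$, and call *stay* sound if $g(t+\epsilon)\le K'\epsilon$.

**Lemma 4.** *For suitable constants $K$ and $K'$, the verdict of step $s$ is sound with probability at least $1-1/(40s^2)$.*

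*Proof.* Suppose first that $\eta\le1/K$, and consider one trial. Each $\hat A_e$ is unbiased for $B_e(L)$. Let $Z=J-B_0(L)$. Since $N\le B_0(L)\le N(t+\epsilon)$,
$$J-N(t+\epsilon)\le Z\le J-N.\tag{1}$$

Fix a level $\ell$, and put $h=2^{-\ell}$ and $D_i=f_e(x_i(\ell))-f_e(x_i(\ell-1))$. An arm with $w=0$ has $D_i=0$. Any other arm contributes at most $D_i^2N_0\epsilon^2/(L^2hw)$ to the variance of this level, and there are at most $N_0$ such arms.

For $e=1$ we have $|D_i|\le2h$ and $w\ge h$, so the variance is $O(N^2\epsilon^2/L^2)$.

For $e=2$ we have $|D_i|\le4hf_1(x_i(\ell_0))$. Also $A_2\asymp Nr^2$ by Lemma 2(a), and hence $B_2(\ell_0)\le2A_2+2N_0h_0^2\lesssim Nr^2$. The variance is therefore $O(N^2r^2\epsilon^2/L^2)$.

For $e=0$, a nonzero $D_i$ requires $x_i(\ell-1)\le t<x_i(\ell)$, which forces $w=h_0$. By the growth bound, the number of such arms is
$$B_0(\ell-1)-B_0(\ell)\le N(t+2h)-B_0(L)\le Z+2Jh/r.$$
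Since $\epsilon\le h$ and $h_0\le r$, the variance is $O((Z_+\eta N+\eta^2N^2)/L^2)$.

Now add the standard deviations of the at most $L$ levels. Those of $\hat A_1$, $\hat A_2$ and $\hat A_0$ are $O(\eta A_1)$, $O(\eta A_2)$ and $O(\sqrt{Z_+\eta N}+\eta N)$, respectively. The biases of the first two satisfy
$$0\le B_1(L)-A_1\le\epsilon N_0\lesssim\eta A_1,\qquad 0\le B_2(L)-A_2\le2\epsilon B_1(L)\lesssim\eta A_2 .$$
By Chebyshev's inequality, with probability at least $3/4$ we have $\hat A_e=A_e(1+O(\eta))$ for $e=1,2$, and $|\hat A_0-B_0(L)|\le Z_+/2+O(\eta N)$. For all large $K$, this gives $\hat A_2>0$ and
$$|\hat Z-Z|\le Z_+/2+C_0\eta N,\tag{2}$$
where $C_0$ does not depend on $K$. Fix such a $K\ge C_0+2$.

We claim that the vote is sound on this event. If $g(t)\le\epsilon$, then (1) and Lemma 2(a) give $Z\le\eta N$. So $\hat Z\le K\eta N_0$, and the vote is *stay*. If $g(t+\epsilon)>K'\epsilon$, then (1), Lemma 2 and $r(t+\epsilon)\le2r$ give
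$$Z\ge J(t+\epsilon)-N(t+\epsilon)-\frac{J\epsilon}r\ge\frac{J\epsilon}r\left(\frac{K'}{2(1+k^2)}-1\right).$$
Since $J\epsilon/r\asymp\eta N_0$, inequality (2) forces the vote *descend* once $K'$ is large. This proves the claim.

By Hoeffding's inequality, more than half of the votes are sound with probability at least $1-1/(40s^2)$. The verdict then agrees with a sound vote.

Finally, if $\eta>1/K$, then $g(t+\epsilon)\le r+\epsilon\lesssim h_0+\epsilon\le(K+1)\epsilon$. So *stay* is sound for large $K'$. ∎

### Theoretical Results

**Theorem 1 (Correctness).** *DDE is $\delta$-correct.*

**Theorem 2 (Sample Complexity).** *Suppose $H<\infty$, and let $\Lambda=\log(2+n+H+1/\gamma)$. With probability at least $1-\delta$, DDE returns the core after*
$$O\left(\left(H+\min\left\{\sum_{p=1}^P\frac{M_p}{\gamma_p^2},\ \frac n{\gamma^2},\ \frac1{\gamma^3}\right\}\right)\Lambda^6\log\frac1\delta\right)$$
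*samples.*

The next theorem shows that the passes must be paid for separately, although only the final set is requested. Call pass $p$ *light* if $n_p\ge C_1M_p^2$, where $C_1$ is a sufficiently large constant.

**Theorem 3 (Lower Bound).** *Consider a Bernoulli instance with $H<\infty$ and $m\ge5(1+k^2)$, whose means and final threshold lie in $[1/4,3/4]$. If a $\delta$-correct algorithm returns its core within $T$ samples with probability at least $1/2$, then*
$$T\gtrsim\Big(H+\sum_{p\text{ light}}\gamma_p^{-2}\Big)\log\frac1\delta .$$

By Markov's inequality, the same bound holds for the expected number of samples. The upper and lower bounds meet when the means have bounded density.

**Corollary 1.** *In the setting of Theorem 3, suppose that $m\ge n/2$ and that, for all $h\ge0$, every interval of length $h$ contains at most $D(1+nh)$ means. If $n\ge8C_1D^2$, then the optimal sample complexity on the instance is $(H+G)\log(1/\delta)$ up to a factor $O(D\Lambda^6)$.*

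Indeed, $\sigma_{n_p}\le1/2$ gives $M_p\le2D$, so every pass is light. Means drawn independently from a fixed bounded density satisfy the interval condition with $D=O(\log n)$, with high probability.

**Comparison with repeated ADE.** Running ADE once per pass gives a guarantee containing $\sum_p\sum_{i\in S_p}|y_i-\tau_p|^{-2}$. This is infinite if an arm ties an intermediate threshold. On the instances of Theorem 4(a) below with $n\ge1/\gamma$, there are $\Omega(1/\gamma)$ thresholds within $O(1/n)$ of an arm, so the sum is $\Omega(n^2/\gamma)$. For $n\asymp\gamma^{-3}$ this is $\Omega(\gamma^{-7})$, whereas DDE uses $\tilde O(\gamma^{-3})$ samples.

## Hard Instances

Two different mechanisms produce the cubic rate. In the first family, the process nearly stalls many times. In the second, it nearly stalls only at the start, but the few arms that keep it going are hidden in a large cluster.

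**Theorem 4 (Tightness).** *Let $n$ be sufficiently large and $\xi>0$ sufficiently small, in terms of $k$ only.*

*(a) There is an instance as in Theorem 3 with $H\asymp n$, $\gamma\asymp\xi$, all $M_p\lesssim1$, and $G\asymp\min\{n\gamma^{-2},\gamma^{-3}\}$. On this instance,*
$$T\gtrsim\big(H+\min\{n\gamma^{-2},\gamma^{-3}\}\big)\log(1/\delta).$$

*(b) Let $a=\lceil\xi n\rceil$, and let $v$ be an integer with $2a\le v\le n/(4(1+k^2))$. There is a Bernoulli instance with $P=2$, $H\asymp n^2/v$, $\gamma\asymp\xi$ and $\sum_pM_p\gamma_p^{-2}\asymp(v/a)\gamma^{-2}$. If a $\delta$-correct algorithm returns its core within $T$ samples with probability at least $1/2$ under every relabeling of the arms, then $T\gtrsim\sum_pM_p\gamma_p^{-2}$.*

Taking $v\asymp n$ in (b) gives a two-pass instance with $H\asymp n$ that needs $\Omega(\min\{n\gamma^{-2},\gamma^{-3}\})$ samples. Taking $\xi\le1/n$ gives $H+G\asymp\gamma^{-2}$ and a cost of $\Omega(v\gamma^{-2})$. The crowding factor in Theorem 2 therefore cannot be removed.

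## Conclusion

For a single application of the $k$-sigma rule with $\sigma$ of constant order, the unknown threshold adds little to the cost of the arms. Under iteration it can dominate. On instances of bounded density, each pass costs its inverse squared margin. In the worst case the threshold costs $\min\{n\gamma^{-2},\gamma^{-3}\}$, up to logarithms.

We have not optimized the logarithms or the dependence on $k$, and we have not evaluated DDE experimentally. The crowding factor is necessary on some instances, but an instance-wise characterization for crowded instances remains open. So does two-sided clipping, to which Lemma 1 does not apply.

## Appendix

### Proof of Lemmas 1–3

**Lemma 1.** By the Cauchy–Schwarz inequality,
$$\theta(S)=\min_c\Big\{c+\Big(\frac{1+k^2}{|S|}\sum_{i\in S}(y_i-c)^2\Big)^{1/2}\Big\},\tag{3}$$
with the minimum at $c=\mu(S)-\sigma(S)/k$. This is the identity behind the standard proof of Cantelli's inequality. It shows that $t\le\theta(S)$ exactly when, for every $c<t$, the average of $(1+k^2)(y_i-c)^2$ over $S$ is at least $(t-c)^2$. Consequently:

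$(\star)$ If $t\le\theta(S)$, this remains true after adding to $S$ an arm with mean at least $t$.

Let $m'$ be the largest $j$ with $g_j\le0$, which exists because $g_1=0$. For $j>m'$ we have $y_j>\theta_{j-1}$, since otherwise $(\star)$ with $t=y_j$ gives $g_j\le0$. Then $(\star)$ with $t=\theta_{j-1}$ gives $\theta_j\ge\theta_{j-1}$.

A pass applied to $[j]$ with $j>m'$ therefore removes arm $j$ and no arm of $[m']$. Since $[m']$ has no outlier, $m=m'$. The displayed chain follows from $n_{p+1}<j\le n_p$. It places $[\theta_{j_p},y_{j_p})$ inside $[\tau_{p+1},\tau_{p-1})\subset[0,1]$, which gives the disjointness. Hence $P\gamma\le2$, and clearly $P\le n$. ∎

**Lemma 2.** Lemma 1 gives $g(t)>0$. The means at or below $t$ have standard deviation $(r-g)/k$, so $g\le r$ and $A_2=N(r^2+(r-g)^2/k^2)$. Put $\rho=A_2/A_1$. Then
$$\frac\rho r=1+\frac{(1-g/r)^2}{k^2}\in[1,5/4],\qquad 1-\frac NJ=1-\frac{\kappa\rho}r=\frac{(g/r)(2-g/r)}{1+k^2}.$$
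This proves (a).

The functions $\rho$ and $J$ are locally Lipschitz on $(\theta^*,\infty)$. Since $A_1'=N$ and $A_2'=2A_1$ almost everywhere,
$$\rho'=2-\frac\rho r\in[3/4,1],\qquad(\log J)'=\frac2\rho\Big(\frac\rho r-1\Big)\in\Big[0,\frac1{2\rho}\Big].$$
So $J$ is nondecreasing and $J/\rho$ is nonincreasing. Hence $J(t+h)/J(t)\le\rho(t+h)/\rho(t)\le1+h/r(t)$, which proves (b).

For (c), the first two lower bounds follow from $\frac45\rho\le r\le\rho$ and $\rho'\ge3/4$. The last follows from the first by letting the smaller cut decrease to $\theta^*$. The upper bound holds because $\mu_{N(t)}$ is nondecreasing in $t$.

For (d), we have $N(\theta_j)\le j$ because $y_j>\theta_j$, and $N(\theta_j)\ge\kappa j$ by Cantelli's inequality. Suppose $\theta_j>\theta^*$. Then
$$k\sigma_j=\theta_j-\mu_j\le r(\theta_j)\le\frac1{\kappa j}\sum_{i\le j}|\theta_j-y_i|\le\frac{\sqrt{1+k^2}}\kappa\,\sigma_j .$$
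With (c) this gives $\theta_j-\theta^*\lesssim\sigma_j$, which is trivial when $\theta_j=\theta^*$. ∎

**Lemma 3.** For $h=2^{-\ell}$, we have $A_1\le B_1(\ell)\le A_1+hB_0(\ell)$ and
$$N\le B_0(\ell)\le N(t+h)\le\tfrac54N(1+h/r).$$
If $h\le r/4$, then $B_0(\ell)\le2N$ and $B_1(\ell)\ge Nr\ge2hB_0(\ell)$, so the stopping condition holds. Hence $h_0\ge\min\{1,r/8\}$.

At the stopping level, $Nr=A_1\ge h_0N_0\ge h_0N$. So $h_0\le r$ and $N_0\le\frac52N$. Finally, $r\le1+k$ gives $h_0\asymp r$. ∎

### Proof of Theorem 1

Consider one run. Initially $t>\theta^*$, and a sound descent preserves this. By Lemma 4 and a union bound, with probability at least $0.9$ the event $\mathcal A$ holds and every verdict is sound.

Suppose such a run returns a set at $(t,\epsilon)$. No mean lies within $K'\epsilon$ of $t$, so the set is $[j]$ with $j=N(t)=N(t+\epsilon)\ge m$. Soundness gives $\theta_j\ge t+\epsilon-K'\epsilon>y_j$. Hence $j=m$ by Lemma 1.

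Each run thus returns a wrong set with probability at most $0.1$. By Hoeffding's inequality, more than half of the runs do so with probability at most $\delta$. ∎

### Proof of Theorem 2

Fix rewards in $\mathcal A$, and follow one run until it returns or has completed its first unsound step. We bound its expected cost. We call $\epsilon$ the *scale* of a step.

**The steps are separated.** Between two steps of the same scale $\epsilon$, the cut drops by at least $\epsilon/2$. Indeed, either the first step descends, or the run must regain scale $\epsilon$ by descending at scale $\epsilon/2$.

**The scale is bounded below.** Let $\epsilon_*$ be the largest power of two not exceeding $c_0\min\{\gamma,H^{-1/2}\}$, where $c_0$ is a small constant. Note that $H\gtrsim n$ and $\Delta_i\ge H^{-1/2}$.

A sound *stay* at scale $\epsilon_*$ has $g(t+\epsilon_*)\le K'\epsilon_*<\gamma$. This forces $N(t+\epsilon_*)=m$, and so $0<t-\theta^*\le K'\epsilon_*$. Every arm is then at distance at least $\Delta_i/2$ from the window in item 4. The attempt needs only $\sum_i4^{\ell_i}\le n+16H\le\epsilon_*^{-2}$, so it succeeds.

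Consequently no step has scale below $\epsilon_*$, and there are $O(1/\epsilon_*)$ steps, each with $O(\Lambda)$ trials. Since also $h_0\gtrsim\theta^*-\mu_m\ge H^{-1/2}$, all levels are $O(\Lambda)$. A query of precision $h=2^{-\ell}$ costs $O(\Lambda/h^2)$ samples.

**Each step is near a threshold.** Let $C_2=2K'+3$. We claim that every step $(t,\epsilon)$ with $\epsilon<1$ satisfies
$$t-\theta^*\le C_2\epsilon,\quad\text{or}\quad|t-\tau_p|\le C_2\epsilon\text{ and }\gamma_p\le C_2\epsilon\text{ for some }p.\tag{4}$$
Let $(t',\epsilon')$ be the last earlier step with verdict *stay*. All steps in between descend and double the scale, so $\epsilon'\le2\epsilon$ and $0\le t'-t\le\epsilon$.

For $j=N(t'+\epsilon')$, soundness gives $t'+\epsilon'-\theta_j\le2K'\epsilon$. If $j=m$, the first alternative holds. Otherwise some pass $p$ removes $j$, and $\theta_j\le\tau_p<y_j\le t'+\epsilon'$ gives the second.

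By separation, at each scale only $O(1)$ steps are assigned by (4) to $\theta^*$ or to any one pass. There are also only $O(1)$ steps of scale $1$. Summing geometric series gives
$$\sum_{\text{steps}}\epsilon^{-2}\lesssim\epsilon_*^{-2}+G\lesssim H+G.\tag{5}$$

**Coarse queries.** Put $d_i=\Delta_i$ for $i>m$, and $d_i=\min\{\Delta_i,\theta^*-\mu_m\}$ for $i\le m$. Since $\theta^*-\mu_m$ is the average of $\Delta_i$ over the core, Jensen's inequality gives $\sum_id_i^{-2}\le2H$.

Call a query of arm $i$ *coarse* if its precision is at least $c_1d_i$, where $c_1$ is a small constant. Because rewards are stored, all coarse queries together cost $O(\Lambda H)$.

Every query of a sequential sample is coarse. Its precision satisfies $h\ge h_0\gtrsim r(t)$, so Lemma 2(c) gives $\theta^*-\mu_m\lesssim h$ and $t-\theta^*\lesssim h$. The first inequality covers core arms. The second covers the other queried arms, which have $\theta^*<y_i\le t+2h$.

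**Classification attempts and arms below the cut.** An attempt in item 4 costs $O(\Lambda/\epsilon^2)$. In one trial and one level, the queries with $I_i(\ell-1)$ below $t$ have expected cost
$$\lesssim N_0\cdot\frac{L^2h^2}{N_0\epsilon^2}\cdot\frac\Lambda{h^2}\lesssim\frac{\Lambda^3}{\epsilon^2}.$$
By (5), these two kinds of queries cost $O(\Lambda^5(H+G))$ in total.

**Arms near the cut.** The remaining queries have $t\in I_i(\ell-1)$, and hence $|y_i-t|\le2h$ with $\epsilon\le h\le h_0/2$. They are coarse if $t-\theta^*\le2C_2h$. Assume otherwise. Then (4) supplies a pass $p$ with $|t-\tau_p|\le C_2h\le(t-\theta^*)/2$ and $\epsilon\ge\gamma_p/C_2$. We bound the cost of these queries in three ways.

First, Lemma 2 gives $r(t)\asymp r(\tau_p)\asymp\sigma_{n_p}$ and $N(t)\asymp N(\tau_p)\asymp n_p$. The arms concerned are outside the core and within $(C_2+2)h\ge\gamma_p$ of $\tau_p$. There are therefore $O(M_p(1+N_0h/h_0))$ of them. Their expected cost per trial and level is
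$$\lesssim M_p\Big(1+\frac{N_0h}{h_0}\Big)\min\Big\{1,\frac{L^2hh_0}{N_0\epsilon^2}\Big\}\frac\Lambda{h^2}\lesssim\frac{M_p\Lambda^3}{\epsilon^2}.$$
Summing over levels, trials and steps gives $O(\Lambda^5\sum_pM_p\gamma_p^{-2})$.

Second, all these queries have $h\ge\gamma/C_2$. Because rewards are stored, they cost $O(\Lambda n/\gamma^2)$.

Third, such an arm has rank $i\le N(t+2h)\le\frac52N_0$, so $q_i(\ell)\lesssim\Lambda^2h/(i\epsilon^2)$. For fixed $\epsilon$ and $h$, separation shows that $y_i$ is within $2h$ of the cut in $O(h/\epsilon)$ steps. The trials of those steps contribute $O(\Lambda^4/(i\epsilon^3))$ to the expected cost of arm $i$. Summing over $i$, over $h$, and over $\epsilon\ge\gamma/C_2$ gives $O(\Lambda^6/\gamma^3)$.

**Conclusion.** Each estimate for a step bounds its conditional expected cost given the past, and we have bounded the sum of these estimates along every path. By Lemma 1, $G$ is at most twice the minimum in the theorem. The expected cost is therefore at most the stated bound without the factor $\log(1/\delta)$.

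By Markov's inequality and the proof of Theorem 1, a run returns the core within ten times this cost with probability at least $0.8$. By Hoeffding's inequality, more than half of the runs do so with probability at least $1-\delta$. ∎

### Proof of Theorem 3

We use Lemma 1 of Kaufmann, Cappé, and Garivier (2016). Let $y,y'$ be Bernoulli instances with means in $(0,1)$. Consider an algorithm that stops almost surely, and an event $E$ determined when it stops. If $T_i$ is the expected number of pulls of arm $i$ under $y$, then
$$\sum_iT_i\,\mathrm{kl}(y_i,y_i')\ge\mathrm{kl}(\mathbb P_y(E),\mathbb P_{y'}(E)).\tag{6}$$

Halt the given algorithm after $T$ samples, and let $E$ be the event that it has returned $[m]$. If $y'$ has a different core, the right side of (6) is at least $\frac16\log(1/\delta)$. For $y_i'\in[1/8,7/8]$ we have $\mathrm{kl}(y_i,y_i')\le10(y_i-y_i')^2$. Hence, if the core can be changed by moving each arm of a set $W$ by at most $d$ within this range, then
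$$\sum_{i\in W}T_i\gtrsim d^{-2}\log(1/\delta).\tag{7}$$

**Single arms.** Move an arm $i>m$ down to $\theta^*$. By $(\star)$, the $m+1$ smallest arms now have no outlier, so the core changes.

For $i\le m$, let $c$ be the minimizer in (3) for $[m]$, and put $b=\theta^*-c\ge0$ and $d=\Delta_i/4$. Move arm $i$ from $c+b-4d$ to $c+b+d\le7/8$. Since $(1+k^2)/m\le1/5$, the expression under the root in (3) becomes
$$b^2+\frac{1+k^2}m\big((b+d)^2-(b-4d)^2\big)\le b^2+2bd<(b+d)^2.$$
So arm $i$ is now an outlier of $[m]$, and the core changes. In both cases (7) gives
$$T_i\gtrsim\Delta_i^{-2}\log(1/\delta).\tag{8}$$
Summing over $i$ gives the term $H$.

**One light pass.** Let $j=j_p$ and $W_p=\{i\le j:y_i>\theta_j-\gamma_p\}$. We claim that
$$\sum_{i\in W_p}T_i\gtrsim\gamma_p^{-2}\log(1/\delta).\tag{9}$$
We have $\Delta_j=\gamma_p+\theta_j-\theta^*$. If $\sigma_j\le\gamma_p$ or $\theta_j-\gamma_p<\theta^*$, then $\Delta_j\lesssim\gamma_p$ by Lemma 2(d), and (8) for arm $j$ suffices. Assume neither holds. Then $W_p$ contains no core arm, and $z_i=(y_i-\mu_j)/\sigma_j\le k+1$ for all $i\le j$. Put $c_2=1/(2(1+k+k^2))$.

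Suppose $|W_p|\le c_2j$. Lower all arms of $W_p$ to $\theta_j-\gamma_p$, which moves each by at most $2\gamma_p$. The threshold of $[j]$ is a convex function of the means, with partial derivatives $(1+kz_i)/j\le1/(2c_2j)$. It therefore drops by at most $\gamma_p$. The set $[j]$ still consists of the $j$ smallest arms and now has no outlier. So the core changes, and (7) gives (9).

Suppose instead that $|W_p|>c_2j\ge c_2\kappa n_p$. All arms of $W_p$ are within $2\gamma_p$ of $\tau_p$, so
$$c_2\kappa n_p\le M_p(1+2n_p\gamma_p/\sigma_{n_p}).$$
For $C_1\ge2/(c_2\kappa)$, lightness gives $M_p\le c_2\kappa n_p/2$, and hence $\sigma_{n_p}\lesssim M_p\gamma_p$. By Lemma 2(d), each $i\in W_p$ has $\Delta_i\le\gamma_p+\tau_p-\theta^*\lesssim M_p\gamma_p$. Summing (8) over $W_p$ and using $|W_p|\gtrsim n_p\ge M_p^2$ gives (9).

**Adding the passes.** The means of $W_p$ lie in the interval $V_p=(\theta_{j_p}-\gamma_p,y_{j_p}]$, of length $2\gamma_p$. Scan the light passes in order of increasing margin, and keep a pass if its interval misses those already kept. Charge each discarded pass to an earlier kept pass whose interval it meets.

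Fix a kept pass $p$ and an integer $u\ge0$. The intervals of the passes charged to $p$ with margin in $[2^u\gamma_p,2^{u+1}\gamma_p)$ lie in a common interval of length $10\cdot2^u\gamma_p$. By the disjointness in Lemma 1, there are at most $20$ of them. The kept passes thus carry a constant fraction of $\sum_{p\text{ light}}\gamma_p^{-2}$. Their sets $W_p$ are disjoint, so summing (9) completes the proof. ∎

### Proof of Theorem 4

Both constructions start from $m$ means in $[-3/2,3/2]$ with average $0$ and variance $1$. These arms have no outlier, their threshold is $k$, and their gaps are of constant order. All means will be $O(1)$. At the end, an increasing affine map depending only on $k$ places the means and $\theta^*$ in $[1/4,3/4]$. This map preserves the passes and the crowding, and changes gaps and margins by a constant factor.

**(a)** Let $m=\lceil n/2\rceil$. For a small constant $\beta\le1$ and $j>m$, put
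$$\zeta_j=\max\{\xi,\ \beta(1-4(j-m)/n)\},\qquad z_j=k+\zeta_j.$$
Choose $y_j$ successively so that $y_j=\mu_j+z_j\sigma_j$. This is possible because $(y_j-\mu_j)/\sigma_j$ ranges over $[0,\sqrt{j-1})$ as $y_j$ increases from $\mu_{j-1}$. The update formulas for the mean and variance give
$$\mu_j-\mu_{j-1}=\frac{z_j\sigma_j}{j-1},\qquad\frac{\sigma_j^2}{\sigma_{j-1}^2}=1+\frac{j(z_j^2-1)+1}{j(j-1-z_j^2)}.$$
For a constant $C$ independent of $\beta$, it follows that $1\le\sigma_j\le C$, $0\le\sigma_j-\sigma_{j-1}\le C/n$ and $2/n\le\theta_j-\theta_{j-1}\le C/n$.

Take $\beta=1/(4C)$. Since $y_j=\theta_j+\zeta_j\sigma_j$, we get $y_{m+1}\ge k+\beta/2$, and $1/n\le y_j-y_{j-1}\lesssim1/n$ for $j>m+1$. The means are therefore sorted, with $g_j=\zeta_j\sigma_j\ge\xi$ for $j>m$. So the core is $[m]$ and $H\asymp n$. The spacing gives $M_p\lesssim1$, so every pass is light for large $n$.

For $j\ge m+n/4$ we have $g_j\le C\xi$. A pass with $n_p\ge m+n/4$ thus has margin at most $C\xi$ and removes at most $1+C\xi n$ arms. There are $\Omega(\min\{n,1/\xi\})$ such passes. This gives the lower bound on $G$, and Lemma 1 gives the upper bound. Theorem 3 now applies.

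**(b)** Let $m=n-v$ and $u=k/\sqrt{1-(1+k^2)v/n}$, so that $u-k\asymp v/n$. If we add arms of mean $u$ until they form a fraction $\pi$ of the population, the threshold becomes
$$\vartheta(\pi)=\pi u+k\sqrt{(1-\pi)(1+\pi u^2)}.$$
Our choice of $u$ gives $\vartheta(v/n)=u$. On $[0,v/n]$ the expression under the root has derivative $u^2(1-2\pi)-1>0$, so $\vartheta'\ge2$.

Let $y'$ have $v$ added arms of mean $u$. It has no outlier, so its core is $[n]$. Obtain $y$ by raising any $a$ of these arms to $u+\xi$.

By convexity and positivity of the relevant partial derivatives, the new threshold satisfies $\tau_1\ge u$. For an upper bound, let $c$ be the minimizer in (3) for $y'$, and put $b=u-c$. Since $(1+k^2)a/n\le1/4$,
$$\tau_1\le c+\sqrt{b^2+(2b\xi+\xi^2)/4}\le u+\xi/2.$$
So the first pass removes exactly the raised arms. Next,
$$k\le\tau_2=\vartheta\Big(\frac{v-a}{n-a}\Big)\le u-\frac an\le u-\xi .$$
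So the second pass removes exactly the remaining added arms, and the core is $[m]$.

By Lemma 1, $\gamma_1\in[\xi/2,\xi]$ and $\gamma_2\ge\xi$. All standard deviations involved are of constant order, and all $v$ added arms are within $\xi$ of $\tau_1$. Hence $M_1\asymp v/a$ and $M_2\lesssim v/a$. The added arms have gaps of order $v/n$, so $H\asymp n^2/v$.

Finally, run the algorithm on $y'$ and halt it after $T$ samples. Among the $v$ added arms, the $a$ with the fewest expected pulls receive at most $aT/v$ expected pulls in total. Let these be the raised arms of $y$. The algorithm returns $[m]$ with probability at most $1/8$ under $y'$ and at least $1/2$ under $y$. Applying (6) with the two instances exchanged gives $(aT/v)\xi^2\gtrsim1$, as required. ∎
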